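\documentclass[a4paper,cleveref]{lipics-v2021}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\hideLIPIcs
\nolinenumbers

\newcommand{\logb}{\mathrm{\log\text{-}bound}}
\newcommand{\vset}[1]{\mathcal{#1}}
\newcommand{\datarule}{{\,:\!\!-\,}}

\title{A Short Separation of Size Bounds for CQs with Projections Under Acyclic Constraints}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Separation of Size Bounds for CQs with Projections}
\authorrunning{Claude}

\keywords{conjunctive queries, functional dependencies, entropic bound, polymatroid bound}

\ccsdesc{Theory of computation~Database theory}
\ccsdesc{Mathematics of computing~Information theory}

\begin{document}

\maketitle

\begin{abstract}
We consider two upper bounds on the number of answers to a conjunctive query (CQ): the entropic bound and its linear programming relaxation, the polymatroid bound. Mengel and Romashchenko recently proved that, for queries with projections, these bounds can differ by a polynomial factor even when the functional dependencies are acyclic. We give a short, self-contained proof of their theorem with the same gap. Our query has six variables, of which only one is an output variable. This variable is the right-hand side of every dependency and occurs in no left-hand side, so there are no cycles to remove. Both estimates are derived by hand from the basic properties of entropy and polymatroids.
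\end{abstract}

\section{Introduction}

How many answers can a query have, given some statistics on the database? For join queries and bounds on the sizes of the input relations, the answer is the AGM-bound~\cite{AGM13}. When the data also satisfies functional dependencies (FDs), there are two standard generalizations~\cite{GLVV12}. The \emph{entropic bound} maximizes the entropy of the output variables over all distributions that obey the constraints, and it is asymptotically tight~\cite{GT17}. The \emph{polymatroid bound} retains only the monotonicity and submodularity of entropy. It is therefore the value of a linear program, and it governs the runtime of the PANDA algorithm~\cite{ANS17}.

The relaxation has a cost. Using an information inequality of Zhang and Yeung~\cite{ZY98}, Abo Khamis, Ngo and Suciu~\cite{ANS17} found a query, the \emph{Zhang--Yeung query}, with polymatroid bound $N^4$ and entropic bound at most $N^{43/11}$; see also~\cite{Suciu23}. Its FDs are cyclic. For a query without projections this cannot be avoided, since Ngo~\cite{Ngo18} showed that the two bounds agree for such queries under acyclic FDs. Mengel and Romashchenko~\cite{MR26} then proved that, with projections, the gap between $N^{43/11}$ and $N^4$ does occur under acyclic FDs.

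Their proof, the only earlier one that we know of, runs an ``untangling'' algorithm on the Zhang--Yeung query. The algorithm duplicates variables to break cycles and returns a query with nine variables, five of them in the output, and ten FDs. One then has to carry both estimates of~\cite{ANS17} over to the new query. For the entropic bound this is delicate, because passing to duplicates can lower both sides of the inequality from~\cite{ANS17}. The losses are compared using two lemmas and four rounds of substitutions, or else the bound is obtained from a linear program with $511$ unknowns.

We give a proof that needs neither the untangling nor this comparison. The FDs of the Zhang--Yeung query say that six sets of variables are keys, and our observation is that the upper bound uses only one property of a key: it has at least as much entropy as the output. For this, a key does not have to determine the other variables. It only has to determine the output. So we add one fresh variable $Z$, let each of the six sets determine $Z$ alone, and project onto $Z$. These FDs are trivially acyclic, and the two estimates are short enough to prove from scratch. As a by-product, we see that one output variable suffices for the separation.

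The change of output is our contribution; the other ingredients are known. The query body (without $Z$), the six sets, the polymatroid on the five old variables and the constant $43/11$ come from~\cite{ANS17}. That polymatroid is in turn built on the V\'amos matroid. In Section~\ref{sec:entropic} we resample a random variable, which is the copy technique of Zhang and Yeung~\cite{ZY98}. The computation there is the single-copy proof of their inequality~\cite{DFZ11}, carried out with the numbers of our instance; see also~\cite{MMRV02,Kaced13} and~\cite[Appendix~B]{Suciu23}. We do not assume any of these results in the proof.

\section{Preliminaries}

The definitions below are those of~\cite{MR26}.

\paragraph*{Conjunctive Queries}

A conjunctive query has the form $Q(\vset X)\datarule R_1(\vset X_1),\ldots,R_\ell(\vset X_\ell)$. Its variable set is $\vset Y=\bigcup_i \vset X_i$. The variables in $\vset X\subseteq\vset Y$ are the \emph{output variables}, and the others are projected away. A set $\Pi$ of \emph{cardinality constraints} specifies a bound $|R_i|\le N_i$ for each atom. An FD $\vset U\to\vset V$, whose variables must occur together in some atom, says that tuples of that relation which agree on $\vset U$ also agree on $\vset V$. A set $\Sigma$ of FDs is \emph{acyclic} if there is no directed cycle in the graph $G_\Sigma$ that has, for each $\vset U\to\vset V$ in $\Sigma$, an edge from every variable of $\vset U$ to every variable of $\vset V$.

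\paragraph*{Polymatroids and Entropy}

A \emph{polymatroid} on $\vset Y$ is a function $h:2^{\vset Y}\to\mathbb R_+$ with $h(\emptyset)=0$ that is monotone under inclusion and \emph{submodular}, i.e.,
\[
h(\vset S\cap\vset T)+h(\vset S\cup\vset T)\le h(\vset S)+h(\vset T)\qquad\text{for all }\vset S,\vset T\subseteq\vset Y.
\]
We write unions by juxtaposition and put $h(\vset S\mid\vset T)=h(\vset S\vset T)-h(\vset T)$. Two immediate consequences of the axioms are that $h(\vset S\vset T)\le h(\vset S)+h(\vset T)$ and that
\begin{equation}\label{eq:conditioning}
h(\vset U\mid\vset T)\le h(\vset U\mid\vset S)\qquad\text{whenever }\vset S\subseteq\vset T.
\end{equation}
If the elements of $\vset Y$ are jointly distributed random variables with finite ranges, then the function that maps $\vset S$ to its joint Shannon entropy $H(\vset S)$ is called \emph{entropic}. Every such function is a polymatroid, see e.g.~\cite{Yeung02}. We write $\Gamma^*_{\vset Y}$ for the set of entropic functions and $\Gamma_{\vset Y}$ for the set of polymatroids.

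\paragraph*{Size Bounds for Query Results}

A function $h$ \emph{satisfies} $\Pi$ and $\Sigma$ if $h(\vset X_i)\le\log N_i$ for all $i$ and $h(\vset V\mid\vset U)=0$ for all $\vset U\to\vset V$ in $\Sigma$. For a class $K$ of functions, let
\[
\logb_K(\vset X,\Pi,\Sigma)=\sup\{h(\vset X) : h\in K\text{ satisfies }\Pi\text{ and }\Sigma\}.
\]
On a logarithmic scale, this is the \emph{entropic bound} for $K=\Gamma^*_{\vset Y}$ and the \emph{polymatroid bound} for $K=\Gamma_{\vset Y}$. Both are upper bounds on $\log|Q(D)|$ for every database $D$ that obeys the constraints~\cite{GLVV12}.

\section{Separating the Bounds with One Output Variable}

In this section we prove the main theorem of~\cite{MR26} (Theorem~9 there), with the additional property that the query has a single output variable.

\begin{theorem}\label{thm:main}
For some conjunctive query $Q(\vset X)$ with variable set $\vset Y$, where $|\vset X|=1$ and $|\vset Y|=6$, some cardinality constraints $\Pi$ and some acyclic set $\Sigma$ of FDs, we have
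\[
\logb_{\Gamma^*_{\vset Y}}(\vset X,\Pi,\Sigma)<\logb_{\Gamma_{\vset Y}}(\vset X,\Pi,\Sigma).
\]
\end{theorem}

We first define the instance (Section~\ref{sec:instance}). Then we compute its polymatroid bound (Section~\ref{sec:polymatroid}) and estimate its entropic bound (Section~\ref{sec:entropic}).

\subsection{Introducing the instance}\label{sec:instance}

Let $\vset Y=\{A,B,X,Y,C,Z\}$ and $\vset X=\{Z\}$, and consider the query
\begin{align*}
Q(Z)\datarule{}& R_1(X,Y),\ R_2(A,X),\ R_3(A,Y),\ R_4(B,X),\ R_5(B,Y),\\
& R_6(C),\ R_7(A,B,X,Y,C,Z).
\end{align*}
For an integer $N\ge2$, let $\Pi$ consist of $|R_1|,\ldots,|R_5|\le N^3$, $|R_6|\le N^2$ and $|R_7|\le N^4$. Let $\Sigma$ consist of the FDs
\[
AB\to Z,\quad AXY\to Z,\quad BXY\to Z,\quad AC\to Z,\quad XC\to Z,\quad YC\to Z.
\]
The atom $R_7$ contains the variables of each of them. Every edge of $G_\Sigma$ enters $Z$ and no edge leaves $Z$, so $\Sigma$ is acyclic. Theorem~\ref{thm:main} thus follows from the next proposition, which gives the same factor $N^{1/11}$ as~\cite[Proposition~12]{MR26}.

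\begin{proposition}\label{prop:bounds}
For the instance above and every integer $N\ge 2$,
\[
\logb_{\Gamma^*_{\vset Y}}(\vset X,\Pi,\Sigma)\le\tfrac{43}{11}\log N<4\log N=\logb_{\Gamma_{\vset Y}}(\vset X,\Pi,\Sigma).
\]
\end{proposition}

In the proof we take all logarithms, including those in entropies, to base $N$. Thus $\log N=1$.

\subsection{The Polymatroid Bound}\label{sec:polymatroid}

The constraint on $R_7$ and monotonicity show that the polymatroid bound is at most $4$. To attain this value, define
\[
g(\vset S)=\begin{cases}
0&\text{if }\vset S=\emptyset,\\
2&\text{if $\vset S$ is one of the singletons }A,\ B,\ X,\ Y,\ C,\\
3&\text{if $\vset S$ is one of the pairs }XY,\ AX,\ AY,\ BX,\ BY,\\
4&\text{otherwise.}
\end{cases}
\]
Then $g$ is monotone, satisfies $\Pi$, and has $g(Z)=4$. It also satisfies $\Sigma$, because the left-hand side of each FD already has the maximal value $4$.

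It remains to check that $g(\vset S\cap\vset T)+g(\vset S\cup\vset T)\le g(\vset S)+g(\vset T)$. This is trivial if one of $\vset S,\vset T$ contains the other, and it follows from monotonicity if one of them has value $4$. In all other cases, either $\vset S$ and $\vset T$ are disjoint and nonempty, or they are two of the five pairs and share one variable. In the first case the inequality holds because $0+4\le2+2$, and in the second because $2+4\le3+3$. So $g$ is a polymatroid, and the polymatroid bound is $4$.

\subsection{The Entropic Bound}\label{sec:entropic}

Let $A,B,X,Y,C,Z$ be random variables whose entropy function satisfies $\Pi$ and $\Sigma$, and put $z=H(Z)$. We must show that $11z\le43$. Each FD $\vset S\to Z$ gives $H(\vset S)=H(\vset SZ)\ge z$. Since removing $C$ from a set lowers its entropy by at most $H(C)\le2$, the six FDs yield
\begin{equation}\label{eq:lower}
H(AB),\ H(AXY),\ H(BXY)\ge z\qquad\text{and}\qquad H(A),\ H(X),\ H(Y)\ge z-2.
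\end{equation}

Now draw a second sample $W$ of $A$, given only the values of $X$ and $Y$. That is, for every outcome $(a,b,x,y)$ of positive probability, set
\[
\Pr(W=w\mid A=a,B=b,X=x,Y=y)=\Pr(A=w\mid X=x,Y=y).
\]
Then $(W,X,Y)$ has the same distribution as $(A,X,Y)$, and $H(W\mid ABXY)=H(A\mid XY)$. By~\eqref{eq:lower} and the cardinality constraints, we have for $V\in\{X,Y\}$
\begin{align*}
H(W)&=H(A)\ge z-2,\\
H(W\mid V)&=H(AV)-H(V)\le 5-z,\\
H(W\mid ABXY)&=H(AXY)-H(XY)\ge z-3.
\end{align*}
Together with~\eqref{eq:conditioning}, this gives
\begin{align}
H(UVW)&\le H(UV)+H(W\mid V)\le 8-z &&\text{for }U\in\{A,B\},\ V\in\{X,Y\},\label{eq:small}\\
H(\vset SW)&\ge H(\vset S)+H(W\mid ABXY)\ge 2z-3 &&\text{for }\vset S\in\{AB,AXY,BXY\}.\label{eq:large}
\end{align}
Finally, we add three instances of submodularity:
\begin{align*}
H(W)+H(ABW)&\le H(AW)+H(BW),\\
H(AW)+H(AXYW)&\le H(AXW)+H(AYW),\\
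H(BW)+H(BXYW)&\le H(BXW)+H(BYW).
\end{align*}
The terms $H(AW)$ and $H(BW)$ cancel. On the left we are left with $H(W)$ and the three entropies in~\eqref{eq:large}, and on the right with the four entropies in~\eqref{eq:small}. Hence
\[
(z-2)+3(2z-3)\le4(8-z),
\]
which is $11z\le43$. This proves Proposition~\ref{prop:bounds} and Theorem~\ref{thm:main}.\qed

\begin{remark}
The proof in~\cite{MR26} takes as given the inequality of Zhang and Yeung~\cite{ZY98}, which states that all random variables $A,B,X,Y$ with finite ranges satisfy
\begin{multline*}
H(A)+2H(X)+2H(Y)+H(AB)+4H(AXY)+H(BXY)\\
\le 3H(XY)+3H(AX)+3H(AY)+H(BX)+H(BY).
\end{multline*}
A reader who does the same can stop at~\eqref{eq:lower}: substituting~\eqref{eq:lower} and the cardinality constraints gives $5(z-2)+6z\le33$ at once.
\end{remark}

\section{Conclusion}

We have reproved that, for conjunctive queries with projections, acyclic FDs can leave a polynomial gap between the entropic bound and the polymatroid bound. It is enough to redirect all keys of the Zhang--Yeung query to one fresh output variable. Mengel and Romashchenko~\cite{MR26} also show that the bounds agree whenever the output variables come first in some topological order of $G_\Sigma$. Our instance shows that this equality can already fail when there is a single output variable and all edges of $G_\Sigma$ point to it.

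\begin{thebibliography}{10}

\bibitem{ANS17}
Mahmoud Abo~Khamis, Hung~Q. Ngo, and Dan Suciu.
\newblock What do {S}hannon-type inequalities, submodular width, and disjunctive datalog have to do with one another?
\newblock In {\em Proceedings of PODS 2017}, pages 429--444, 2017. Full version: arXiv:1612.02503.

\bibitem{AGM13}
Albert Atserias, Martin Grohe, and D{\'a}niel Marx.
\newblock Size bounds and query plans for relational joins.
\newblock {\em SIAM Journal on Computing}, 42(4):1737--1767, 2013.

\bibitem{DFZ11}
Randall Dougherty, Chris Freiling, and Kenneth Zeger.
\newblock Non-{S}hannon information inequalities in four random variables.
\newblock arXiv:1104.3602, 2011.

\bibitem{GT17}
Tomasz Gogacz and Szymon Toru\'nczyk.
\newblock Entropy bounds for conjunctive queries with functional dependencies.
\newblock In {\em Proceedings of ICDT 2017}, volume~68 of {\em LIPIcs}, pages 15:1--15:17, 2017.

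\bibitem{GLVV12}
Georg Gottlob, Stephanie~Tien Lee, Gregory Valiant, and Paul Valiant.
\newblock Size and treewidth bounds for conjunctive queries.
\newblock {\em Journal of the ACM}, 59(3):16:1--16:35, 2012.

\bibitem{Kaced13}
Tarik Kaced.
\newblock Equivalence of two proof techniques for non-{S}hannon-type inequalities.
\newblock arXiv:1302.2994, 2013.

\bibitem{MMRV02}
Konstantin Makarychev, Yury Makarychev, Andrei Romashchenko, and Nikolai Vereshchagin.
\newblock A new class of non-{S}hannon-type inequalities for entropies.
\newblock {\em Communications in Information and Systems}, 2(2):147--166, 2002.

\bibitem{MR26}
Stefan Mengel and Andrei Romashchenko.
\newblock Size bounds for {CQ}s under acyclic constraints.
\newblock arXiv:2608.26775, 2026.

\bibitem{Ngo18}
Hung~Q. Ngo.
\newblock Worst-case optimal join algorithms: Techniques, results, and open problems.
\newblock In {\em Proceedings of PODS 2018}, pages 111--124, 2018.

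\bibitem{Suciu23}
Dan Suciu.
\newblock Applications of information inequalities to database theory problems.
\newblock In {\em Proceedings of LICS 2023}, pages 1--30, 2023. arXiv:2304.11996.

\bibitem{Yeung02}
Raymond~W. Yeung.
\newblock {\em A First Course in Information Theory}.
\newblock Kluwer Academic/Plenum Publishers, 2002.

\bibitem{ZY98}
Zhen Zhang and Raymond~W. Yeung.
\newblock On characterization of entropy function via information inequalities.
\newblock {\em IEEE Transactions on Information Theory}, 44(4):1440--1452, 1998.

\end{thebibliography}

\end{document}
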